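\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Zeroth-order Complexity of Non-convex and Polyak-\L{}ojasiewicz Finite Sums in Nearly Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced finite-difference methods minimize an average of $n$ functions on $\R^d$ from function values alone. Rando, Traor\'e, Molinari, Rosasco and Villa showed that, with orthogonal directions, $\mathcal O(dn^{2/3}\varepsilon^{-1})$ evaluations bring the expected squared norm of the gradient mapping below $\varepsilon$. The known lower bound of order $d\varepsilon^{-1}$ for exact values concerns a single function and needs a dimension larger than $\varepsilon^{-1}$. In this work, we determine the optimal complexity when the dimension is only nearly logarithmic. Let the components be $L$-smooth, let $\Delta$ be the initial gap, and let $\nu=L\Delta/\varepsilon$ exceed an absolute constant. If $d\gtrsim\log(n\nu)\log\log\nu$, every randomized algorithm needs $\Omega(d(n+\sqrt n\,\nu))$ exact evaluations. Under the Polyak-\L{}ojasiewicz condition with condition number $\kappa\ge4$, we determine the complexity whenever $d\gtrsim\log(n\kappa)\log\log(4\kappa)$ and $\varepsilon/\Delta$ is below an absolute constant, so that the dimension does not depend on the accuracy. For $\kappa\ge\sqrt n$, it is $\Theta(d\sqrt n\,\kappa\log(\Delta/\varepsilon))$. A recursive variant of the structured method attains both bounds up to constants, for every number of directions.
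\end{abstract}

\section{Introduction}

In black-box finite-sum optimization, the objective is an average of many functions, and each of them can be evaluated but not differentiated. The cost of a method is the number of evaluations it performs. Finite-difference methods estimate gradients from such evaluations \cite{nesterov,berahas}, and variance reduction improves their dependence on the number of functions \cite{fang,ji,kazemi}.

Rando et al.\ \cite{rando} introduced VR-SZD, which combines variance reduction with differences along $\ell\le d$ random orthogonal directions. They proved a complexity of $\mathcal O(dn^{2/3}\varepsilon^{-1})$ for non-convex composite problems, and a linear rate under a Polyak-\L{}ojasiewicz (PL) condition. Recursive estimators are known to replace $n^{2/3}$ by $\sqrt n$ \cite{fang,ji}. We ask whether a better choice of directions, or any other use of function values, can gain more.

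The available lower bounds do not answer this question in the regime of \cite{rando}, where the dimension is moderate and the budget is large. Xia and Yuan \cite{xia} proved that a single function needs $\Omega(d\varepsilon^{-1})$ exact values, provided that $d\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$. Restrictions of this kind come from the usual hard instances, which spend a new orthogonal direction on each step of progress. Some restriction is necessary, since $\mathcal O(\varepsilon^{-1/2})$ values suffice in the plane \cite{hz}. It was therefore conceivable that the product $d\varepsilon^{-1}$ could be beaten once $\varepsilon^{-1}$ is much larger than $d$.

In this work, we show that it cannot be beaten until $\varepsilon^{-1}$ is almost exponential in $d$. Our hard instance is a smooth counter. A block containing half of the coordinates is used repeatedly, each time with a new hidden vector that costs $\Omega(nd)$ evaluations to locate. A few small blocks record the progress made so far.

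\paragraph*{Contributions.}
\begin{itemize}
\item For non-convex sums and large $\nu=L\Delta/\varepsilon$, we prove the lower bound $\Omega(d(n+\sqrt n\,\nu))$ for all randomized algorithms when $d\gtrsim\log(n\nu)\log\log\nu$. Already for $n=1$, this reduces the dimension required in \cite{xia} almost exponentially.
\item For PL sums with $\kappa\ge4$, we prove a tight lower bound when $d\gtrsim\log(n\kappa)\log\log(4\kappa)$. It holds for all sufficiently small $\varepsilon/\Delta$ in the same dimension.
\item We verify that a recursive variant of VR-SZD matches both bounds for every $\ell\in\{1,\dots,d\}$, also with a convex non-smooth term.
\end{itemize}
Section \ref{sec:setting} describes the model and the algorithm, and Section \ref{sec:main} states the results. The hard instances are defined in Section \ref{sec:hard}, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

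\section{Problem Setting \& Algorithm}\label{sec:setting}

As in \cite{rando}, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+h(x),\qquad f:=\frac1n\sum_{i=1}^nf_i .
\end{equation}
An \emph{algorithm with budget $N$} makes at most $N$ queries $(i,x)\in[n]\times\R^d$, receives the exact values $f_i(x)$, and returns a point $\hat x$. The queries and the output are arbitrary measurable functions of a random seed and of the previous answers. The algorithm knows $h$ and all problem parameters. Its memory and computation are unrestricted. Our lower bounds use $h=0$.

For the upper bounds we use the two surrogates of \cite{rando}. For $\beta>0$ and $G\in O(d)$, they are
\[
g(x,\beta):=\sum_{j=1}^d\frac{f(x+\beta e_j)-f(x)}{\beta}e_j,\qquad
\hat g_i(x,G,\beta):=\frac d\ell\sum_{j=1}^\ell\frac{f_i(x+\beta Ge_j)-f_i(x)}{\beta}Ge_j .
\]
VR-SZD compares each inner iterate with the first iterate of the epoch. Algorithm \ref{algo} compares it with the previous iterate, as in SARAH and SPIDER \cite{sarah,fang}.

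\begin{algorithm}[H]
\caption{Recursive variant of VR-SZD}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0^0\in\R^d$, $T\ge1$, $\beta>0$, $1\le\ell\le d$
\State Set $\gamma=1/(4L)$, $m=\lceil\sqrt n\rceil$, $b=\lceil dm/\ell\rceil$
\For{$\tau=0,\dots,T-1$}
\State $v_0^\tau=g(x_0^\tau,\beta)$, \quad $x_1^\tau=\operatorname{prox}_{\gamma h}(x_0^\tau-\gamma v_0^\tau)$
\For{$k=1,\dots,m-1$}
\State Draw independent uniform $i_1,\dots,i_b\in[n]$ and $G_1,\dots,G_b\in O(d)$
\State $v_k^\tau=v_{k-1}^\tau+\frac1b\sum_{j=1}^b\big(\hat g_{i_j}(x_k^\tau,G_j,\beta)-\hat g_{i_j}(x_{k-1}^\tau,G_j,\beta)\big)$
\State $x_{k+1}^\tau=\operatorname{prox}_{\gamma h}(x_k^\tau-\gamma v_k^\tau)$
\EndFor
\State $x_0^{\tau+1}=x_m^\tau$
\EndFor
\State \textbf{Output:} $\hat x$ uniform among the $x_k^\tau$ with $0\le\tau<T$ and $0\le k<m$
\end{algorithmic}
\end{algorithm}

\paragraph*{Notation.} Norms are Euclidean or operator norms, and $\partial_\xi$ is the derivative in direction $\xi$. The letters $c,C$ denote positive absolute constants that may change from line to line. The gradient mapping is $\mathcal G_\gamma(x):=\gamma^{-1}(x-\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x)))$, always with $\gamma=1/(4L)$. It equals $\nabla f(x)$ when $h=0$.

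\subsection{Related Works}

\paragraph*{Variance-reduced Finite-difference Methods.} The order $d\sqrt n\,\varepsilon^{-1}$ was obtained with recursive estimators in \cite{fang,ji}, and proximal versions appear in \cite{kazemi}. Our upper bounds combine this known argument with the lemmas of \cite{rando}. We include them only to show that the lower bounds are attained for every $\ell$.

\paragraph*{Lower Bounds in High Dimension.} Chains of hidden directions, each revealed only after the previous one is found, underlie the bound of Carmon et al.\ \cite{carmon}. First-order lower bounds for finite sums appear in \cite{fang,zhougu}, and for PL functions in \cite{yue}. Peng, Tang and Jia \cite{peng1} settled the first-order complexity of non-convex and PL sums with individually smooth components, with the dimension unrestricted. Our rates are $d$ times the first-order ones. We borrow from \cite{peng1} the idea of spreading each hidden vector weakly over all components. A logarithmic gain for large $n$ was found earlier for strongly convex sums \cite{hannah}. For exact function values, the closest results are \cite{xia} and the deterministic bound of \cite{peng2}. Both treat one function and need $d\gtrsim\nu\log\nu$.

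\paragraph*{Lower Bounds in Low Dimension.} Hidden valleys in fixed dimension go back to Vavasis \cite{vavasis}; see also \cite{bm,hz}. The recent preprint \cite{fixed} studies the optimality of gradient descent in fixed dimension. Bounds that hold for gradient oracles cannot contain the factor $d$ that we seek. Exponentially long descent paths are familiar from Nesterov's Chebyshev--Rosenbrock function \cite{jarre}, and nesting rescaled instances to obtain a factor $\log(1/\varepsilon)$ is classical \cite{ny}. The new ingredient here is a counter that hides its path, has bounded curvature, and charges $\Omega(nd)$ values for each unit of descent. Table \ref{tab} compares the non-convex results.

\begin{table}[H]
\centering
\caption{Complexity of reaching $\E\|\mathcal G_\gamma(\hat x)\|^2\le\varepsilon$, where $\nu=L\Delta/\varepsilon$. The first row assumes $\nu\ge n^{1/3}$.}\label{tab}
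\begin{tabular}{llll}
\toprule
Reference & Oracle & Bound & Dimension\\
\midrule
VR-SZD \cite{rando} & values & $\mathcal O(dn^{2/3}\nu)$ & any\\
\cite{fang,ji}, Algorithm \ref{algo} & values & $\mathcal O(d(n+\sqrt n\,\nu))$ & any\\
\cite{carmon}, $n=1$ & gradients & $\Omega(\nu)$ & $d\ge\operatorname{poly}(\nu)$\\
\cite{peng1} & gradients & $\Omega(n+\sqrt n\,\nu)$ & sufficiently large\\
\cite{xia}, $n=1$ & values & $\Omega(d\nu)$ & $d\gtrsim\nu\log\nu$\\
\textbf{Theorem \ref{thm:nc}} & values & $\Omega(d(n+\sqrt n\,\nu))$ & $d\gtrsim\log(n\nu)\log\log\nu$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

Both settings use the following hypothesis.

\begin{assumption}[Smoothness and initial gap]\label{ass:smooth}
Each $f_i$ has an $L$-Lipschitz gradient. The function $h$ is proper, lower semicontinuous and convex, and $F(0)-\min F\le\Delta$.
\end{assumption}

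\subsection{Non-convex Setting}

\begin{theorem}[Non-convex lower bound]\label{thm:nc}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\nu:=L\Delta/\varepsilon\ge C$ and $d\ge C\log(n\nu)\log\log\nu$. Suppose that an algorithm with budget $N$ achieves $\E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every problem \eqref{eq:problem} with $h=0$ satisfying Assumption \ref{ass:smooth}. Then
\[
N\ge c\,d\,(n+\sqrt n\,\nu).
\]
\end{theorem}

\begin{corollary}\label{cor:nc}
Under Assumption \ref{ass:smooth}, run Algorithm \ref{algo} from the origin with any $\ell$, $T=\lceil32\nu/m\rceil$ and $\beta=\sqrt\varepsilon/(8Ld)$. It achieves $\E\|\mathcal G_\gamma(\hat x)\|^2\le\varepsilon$ with $\mathcal O(d(n+\sqrt n\,\nu))$ evaluations. In the range of Theorem \ref{thm:nc}, this is optimal up to an absolute constant.
\end{corollary}

\paragraph*{Discussion.} In this range and for $\nu\ge\sqrt n$, the complexity of \cite[Corollary 1]{rando} can be improved by a factor of order $n^{1/6}$ and by no more. The theorem allows adaptive directions, any discretization, and models built from all past values. Since Algorithm \ref{algo} is optimal already for $\ell=1$, no structure on the directions improves the worst-case order. The dimension condition holds whenever $n\nu\le\exp(cd/\log d)$, whereas \cite{xia} covers $\nu\lesssim d/\log d$.

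\subsection{Non-convex Polyak-\L{}ojasiewicz Setting}

We use the revised PL condition of \cite{rando}, which is the usual PL condition when $h=0$.

\begin{assumption}[Revised PL]\label{ass:pl}
For some $\mu>0$ and all $x\in\R^d$, $\|\mathcal G_\gamma(x)\|^2\ge2\mu(F(x)-\min F)$.
\end{assumption}

Let $\kappa:=L/\mu$ and
\[
\mathcal N:=d\,(n+\sqrt n\,\kappa)\left(1+\frac{\log(\Delta/\varepsilon)}{\log(2+\sqrt n/\kappa)}\right).
\]

\begin{theorem}[PL lower bound]\label{thm:pl}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge4$, $0<\varepsilon\le10^{-6}\Delta$ and
\begin{equation}\label{eq:dim}
d\ge C\log(n\kappa)\log\log(4\kappa).
\end{equation}
Suppose that an algorithm with budget $N$ achieves $\E[F(\hat x)-\min F]\le\varepsilon$ on every problem \eqref{eq:problem} with $h=0$ satisfying Assumptions \ref{ass:smooth} and \ref{ass:pl}. Then $N\ge c\,\mathcal N$.
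\end{theorem}

\begin{corollary}\label{cor:pl}
Let Assumptions \ref{ass:smooth} and \ref{ass:pl} hold and let $\varepsilon\le\Delta$. Take any $\ell$, $T=\lceil8+16\kappa/\sqrt n\rceil$ and $\beta=\sqrt{\mu\varepsilon}/(8Ld)$. Run Algorithm \ref{algo} $\lceil\log(2\Delta/\varepsilon)/\log(2+\sqrt n/\kappa)\rceil$ times, first from the origin and then from the previous output. This achieves $\E[F(\hat x)-\min F]\le\varepsilon$ with $\mathcal O(\mathcal N)$ evaluations. In the range of Theorem \ref{thm:pl}, this is optimal up to an absolute constant.
\end{corollary}

\paragraph*{Discussion.} With suitable parameters, \cite[Corollary 2]{rando} gives $\mathcal O(d(n+n^{2/3}\kappa)\log(\Delta/\varepsilon))$. For $\kappa\ge\sqrt n$, the possible gain is again of order $n^{1/6}$. For bounded $\kappa$, it is at most of order $\log(2+n)$. Condition \eqref{eq:dim} does not involve $\varepsilon$, so in a given dimension the worst-case linear rate does not improve at high accuracy. This contrasts with strongly convex problems, where cutting-plane methods remove the polynomial dependence on $\kappa$ in moderate dimension \cite{ny}.

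\section{Hard Instances}\label{sec:hard}

Theorem \ref{thm:nc} will follow from Theorem \ref{thm:pl}. For the latter we use Instance I when $\kappa\gtrsim\sqrt n$, and the simpler Instance II otherwise.

\paragraph*{Cutoffs.} Let $\psi(t)$ equal $1$ for $t\le1$, $\cos^2(\pi(t-1)/2)$ for $1\le t\le2$, and $0$ for $t\ge2$. Then $\psi'=-\pi\sqrt{\psi(1-\psi)}$. In any Euclidean space, let
\[
\chi(y):=\frac{y}{\|y\|}\int_0^{\|y\|}\psi(t/3)\,dt,\qquad\chi(0):=0.
\]
This map is the identity on the ball of radius $3$, and $\|\chi\|\le6$. Its Jacobian is symmetric, with eigenvalues $\psi(\|y\|/3)$ and $\|\chi(y)\|/\|y\|$ in $[0,1]$. The Jacobian is Lipschitz with an absolute constant.

\paragraph*{Keys, gates and pulls.} Fix $K\ge2$ and split $x=(x_{[0]},\dots,x_{[K]})$ into blocks of sizes $d_0,\dots,d_K$. We identify a vector of one block with its extension by zero, and write $\nabla_j$ for the gradient in block $j$. Let $\varphi=(1+\sqrt5)/2$, $s=\varphi^{1/10}$, and
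\[
r_k:=s^{6k},\qquad w_k:=16s^{7k}\ \ (k<K),\qquad w_K:=16r_K,\qquad q(x):=\sum_{k=0}^K\frac{\|x_{[k]}\|^2}{2r_k}.
\]
A \emph{key of level $k$} is a vector $u$ of block $k$ with $\|u\|\le w_k$. Its \emph{gate} and its \emph{pull} are
\[
a_u(x):=\psi\Big(\frac{\|x_{[k]}-u\|}{r_k}\Big),\qquad
p_u(x):=\frac{w_k}{r_k}\Big(6w_k+\scal{u}{\chi(x_{[k]}/w_k)}\Big).
\]
The gate detects whether block $k$ is near $u$. Subtracting the pull from $q$ moves the minimizer of that block to $u$.

\paragraph*{Counters.} A \emph{counter of level $k$} is an ordered list of keys, ending with a key $u$ of level $k$, together with a function $P$ of the blocks $0,\dots,k$. For $k\in\{0,1\}$, the list is $(u)$ and $P:=p_u$. For $k\ge2$, take a counter $P'$ of level $k-1$ and a counter $P''$ of level $k-2$, with last keys $u'$ and $u''$. The list consists of the keys of $P'$, then those of $P''$, then $u$. With $a'=a_{u'}$ and $a''=a_{u''}$, set
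\begin{equation}\label{eq:counter}
P:=(1-a')P'+a'S,\qquad S:=D_{k-1}+Bs^{9k}+P''+a''p_u .
\end{equation}
Here $B\ge1$ is an absolute constant fixed in \eqref{eq:B}, $D_k:=12w_k^2/r_k$ for $k\le1$, and
\[
D_k:=D_{k-1}+D_{k-2}+Bs^{9k}+12w_k^2/r_k\qquad(k\ge2).
\]
A descent method on $q-P$ first finds $u'$. The gate $a'$ then replaces $P'$ by a constant and exposes $P''$, which reuses the lower blocks with new keys. Finding $u''$ switches on the pull towards $u$. Both the number of keys and the total descent grow like $\varphi^k$. The gates widen fast enough for the curvature to stay bounded.

\paragraph*{Components and randomness.} Each key $u$ of level $0$ is the mean of $n$ \emph{shares} $u^1,\dots,u^n$. We draw them independently from the Gaussian law with mean zero and covariance $(64n/d_0)I$, and condition on
\begin{equation}\label{eq:good}
\|u\|\le16,\qquad\max_i\|u^i\|\le16\sqrt n .
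\end{equation}
A key of level $k\ge1$ is uniform in the ball of radius $w_k$. Different keys are independent. The function $P_i$ is obtained from $P$ by replacing $p_u$ with $p_{u^i}$ for every key of level $0$, leaving all gates unchanged. Since $p_u$ is affine in $u$, we have $\frac1n\sum_iP_i=P$.

\paragraph*{Instance I.} Take $J\ge1$ independent counters $P^{(0)},\dots,P^{(J-1)}$ of level $K$, called \emph{stages}, with last keys $u^{(t)}$ and corresponding gates $a^{(t)}$. Let $\theta=1/64$ and $A:=2D_K+2Bs^{9(K+1)}+4r_K$. Set $F^{(J)}:=q$ and, for $t<J$,
\begin{equation}\label{eq:stage}
F^{(t)}(x):=\big(1-a^{(t)}(x)\big)\big(q(x)+A-P^{(t)}(x)\big)+a^{(t)}(x)\,\theta^2F^{(t+1)}\Big(\frac{x-u^{(t)}}{\theta}\Big).
\end{equation}
The objective is $f:=F^{(0)}$. The component $f_i$ is given by the same recursion with $P_i^{(t)}$ in place of $P^{(t)}$. The local coordinates of $x$ are
\begin{equation}\label{eq:local}
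z^{(0)}:=x,\qquad z^{(t+1)}:=(z^{(t)}-u^{(t)})/\theta .
\end{equation}

\paragraph*{Instance II.} There is one block, with $d_0=d$. Stage $t$ consists of one key $u^{(t)}$ of level $0$, with shares $u^{(t),i}$ and gate $a^{(t)}(z)=\psi(\|z-u^{(t)}\|)$. Let $1/\theta=896(1+\sqrt n/\kappa)$ and, with the coordinates \eqref{eq:local},
\begin{equation}\label{eq:II}
f_i(x):=\frac12\|x\|^2-\scal{u^{(0),i}}{x}-\sum_{t=1}^{J-1}\theta^{2t}\,\psi(\theta\|z^{(t)}\|)\,\scal{u^{(t),i}}{z^{(t)}} .
\end{equation}
Note that $\psi(\theta\|z^{(t)}\|)=a^{(t-1)}(z^{(t-1)})$.

In both instances, the \emph{depth} of $x$ is the largest $t\le J$ such that $a^{(0)}(z^{(0)}),\dots,a^{(t-1)}(z^{(t-1)})$ are all positive.

\section{Conclusions}\label{sec:conc}

We determined, up to absolute constants, the number of function values needed for non-convex and PL finite sums once the dimension exceeds a nearly logarithmic threshold. Above this threshold, replacing the snapshot estimator of VR-SZD by a recursive one gives all the improvement that is possible in the worst case. A natural next question is whether additional regularity of the components changes this conclusion in moderate dimension.

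\appendix

\section{Limitations}

The absolute constants are large and have not been optimized. The results therefore describe orders of growth, and do not exclude the practical gains from orthogonal directions reported in \cite{rando}. We make no claim below the stated dimension thresholds. The hard functions have Lipschitz gradients but are not twice continuously differentiable. In Theorem \ref{thm:pl}, the hard instance depends on $\varepsilon$, although its dimension does not.

\section{Preliminary Results}

We first study the geometry of the instances, and then the information carried by a query. The geometric statements hold for every realization of the keys, with constants independent of $n$, $K$, $J$ and the block sizes. All our functions have locally Lipschitz gradients. Bounds on Hessians are meant almost everywhere, which suffices to bound Lipschitz constants.

For a key $u$ of level $k$, direct differentiation gives
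\begin{equation}\label{eq:basic}
\|\nabla a_u\|\le\frac2{r_k},\quad\|\nabla^2a_u\|\le\frac5{r_k^2},\quad
0\le p_u\le\frac{12w_k^2}{r_k},\quad\|\nabla p_u\|\le\frac{w_k}{r_k}\le16s^k,\quad\|\nabla^2p_u\|\le\frac C{r_k}.
\end{equation}
At a point where $a_u<1$, let $\xi_u:=(x_{[k]}-u)/\|x_{[k]}-u\|$.

\begin{lemma}[Radial derivatives]\label{lem:radial}
If $a_u(x)<1$, then at $x$
\[
\partial_{\xi_u}a_u=-\frac{\pi\sqrt{a_u(1-a_u)}}{r_k},\qquad
\partial_{\xi_u}q\ge-\frac{w_k}{r_k},\qquad\partial_{\xi_u}(q-p_u)\ge1 .
\]
\end{lemma}
\begin{proof}
The first claim is the formula for $\psi'$. The second follows from $r_k\partial_{\xi_u}q=\|x_{[k]}-u\|+\scal u{\xi_u}$. If $M$ is the Jacobian of $\chi$ at $x_{[k]}/w_k$, then
\[
r_k\,\partial_{\xi_u}(q-p_u)=\|x_{[k]}-u\|+\scal{(I-M)u}{\xi_u}.
\]
For $\|x_{[k]}\|\le3w_k$ we have $M=I$, and the right side exceeds $r_k$. Otherwise, it is at least $2w_k-w_k\ge r_k$.
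\end{proof}

\begin{lemma}[Size of a counter]\label{lem:size}
There is an absolute constant $C_1\ge17$, independent of $B$, such that every counter of level $k$ satisfies the following, with $\Gamma_j:=C_1Bs^{4j}$.\\
(i) $0\le P\le D_k\le C_1B\varphi^k$.\\
(ii) $\|\nabla_jP\|\le\Gamma_j$ for all $j$. If $k\ge2$, also $\|\nabla_jS\|\le\Gamma_j$.\\
(iii) $\|\nabla_jP(x)\|\le w_j/r_j$ if $j=k$ or $\|x_{[j]}\|\ge2w_j$.
\end{lemma}
\begin{proof}
The bound $0\le P\le D_k$ follows from \eqref{eq:counter} and \eqref{eq:basic} by induction. Since $\varphi^{-1}+\varphi^{-2}=1$,
\[
D_k\varphi^{-k}\le\max\{D_{k-1}\varphi^{1-k},D_{k-2}\varphi^{2-k}\}+CBs^{-k}.
\]
The last term is summable, which proves (i).

Claims (ii) and (iii) are clear for $k\le1$. For $k\ge2$,
\[
\nabla_kP=a'a''\nabla p_u,\qquad
\nabla_{k-1}P=(1-a')\nabla_{k-1}P'+(S-P')\nabla a' .
\]
The first has norm at most $w_k/r_k$. Applying this to $P'$, the second has norm at most $16s^{k-1}+2D_k/r_{k-1}\le CBs^{4(k-1)}$. Moreover, $\nabla_kS=a''\nabla p_u$ and $\nabla_{k-1}S=0$, while $\nabla_{k-2}S=\nabla_{k-2}P''+p_u\nabla a''$ has norm at most $Cs^{4(k-2)}$. Choose $C_1$ larger than these constants. The remaining gradients are
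\[
\nabla_jS=\nabla_jP''\quad(j<k-2),\qquad\nabla_jP=(1-a')\nabla_jP'+a'\nabla_jS\quad(j\le k-2).
\]
These are convex combinations, so (ii) follows by induction with no increase of the constant. If $\|x_{[j]}\|\ge2w_j$, all gates of level $j$ vanish near $x$, and the same formulas give (iii).
\end{proof}

From now on, we fix
\begin{equation}\label{eq:B}
B:=24\cdot33^2\,C_1,\qquad\eta:=\frac1{24C_1B},\qquad\eta_k:=\eta s^{-4k}.
\end{equation}
Thus $B\sqrt\eta=33$ and $\eta<1/200$. Since $\sum_{l\ge0}s^{-4l}<6$, we also have
\begin{equation}\label{eq:loss}
2\Gamma_j\sum_{l\ge j}\eta_l\le\frac12\qquad\text{for every }j .
\end{equation}

\begin{lemma}[Slope of a counter]\label{lem:slope}
Let $P$ be a counter of level $k$ with last key $u$, and let $a_u(x)<1$. There are $j\le k$ and a unit vector $\xi$ of block $j$, with $\xi=\xi_u$ if $j=k$, such that
\[
\partial_\xi(q-P)(x)\ge1-2\Gamma_j\sum_{l=j}^k\eta_l .
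\]
In particular, $\partial_\xi a_u(x)\le0$.
\end{lemma}
\begin{proof}
The last assertion holds because $a_u$ depends only on block $k$. For $k\le1$, the claim is Lemma \ref{lem:radial}. For $k\ge2$ we use induction and the inequality $S-P'\ge Bs^{9k}$. There are four cases.

\emph{Case 1: $a'\le\eta_k$.} Take $(j,\xi)$ given by the lemma for $P'$. Since $\partial_\xi a'\le0$,
\[
\partial_\xi(q-P)=\partial_\xi(q-P')-a'\partial_\xi(S-P')-(S-P')\partial_\xi a'\ge\partial_\xi(q-P')-2\Gamma_j\eta_k .
\]

\emph{Case 2: $\eta_k<a'<1-\eta_k$.} Take $j=k-1$ and $\xi=\xi_{u'}$. By Lemmas \ref{lem:radial} and \ref{lem:size}(iii), we have $-\partial_\xi a'\ge\sqrt{\eta_k}/r_{k-1}$, $\partial_\xi q\ge-16s^k$ and $|\partial_\xi P'|\le16s^k$. Also $\partial_\xi S=0$. Hence
\[
\partial_\xi(q-P)\ge Bs^{9k}\sqrt\eta\,s^{-2k}s^{-6k}-32s^k=s^k\ge1 .
\]

\emph{Case 3: $a'\ge1-\eta_k$ and $a''<1$.} Take $(j,\xi)$ given by the lemma for $P''$. Then $\partial_\xi a'=\partial_\xi p_u=0$ and $\partial_\xi a''\le0$, so
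\[
\partial_\xi(q-P)=\partial_\xi(q-P'')-p_u\partial_\xi a''+(1-a')\partial_\xi(S-P')\ge\partial_\xi(q-P'')-2\Gamma_j\eta_k .
\]

\emph{Case 4: $a'\ge1-\eta_k$ and $a''=1$.} Take $j=k$ and $\xi=\xi_u$. By Lemma \ref{lem:radial},
\[
\partial_\xi(q-P)=\partial_\xi(q-p_u)+(1-a')\partial_\xi p_u\ge1-\Gamma_k\eta_k.\qedhere
\]
\end{proof}

\subsection{Auxiliary Results}

\begin{lemma}[Instance I]\label{lem:I}
Instance I has the following properties.\\
(i) $\min f=0$, $f(0)\le A$, and $f(x)\ge\theta^{2(J-1)}A/2$ if $x$ has depth less than $J$.\\
(ii) $f\le C\varphi^K\|\nabla f\|^2$ on $\R^d$.\\
(iii) Each $f_i$ has a $C\sqrt n$-Lipschitz gradient.
\end{lemma}
\begin{proof}
Fix a stage $t$, drop its index from $a,u,P$, and let $r=r_K$. Write \eqref{eq:stage} as $F^{(t)}=(1-a)U+aV$, where $U=q+A-P$. Note that $A\le C\varphi^K$.

(i) We have $A/2\le U\le q+A$. On the support of $a$, we also have $q(x-u)\le q(x)+2r$. Since $2r+\theta^2A\le A$, backward induction gives $0\le F^{(t)}\le q+A$. It also gives $F^{(t)}(z^{(t)})\ge\theta^{2(J-1-t)}A/2$ whenever the gate of some stage $t,\dots,J-1$ vanishes. At the point with $z^{(J)}=0$, all local coordinates have norm at most $17r$. Since $17\theta<1$, all stage gates equal $1$ there, so $f=0$.

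(ii) Consider the open set $\Omega:=\{x:\|x_{[K]}-u\|>r/2\}$, which contains $\{a<1\}$. On $\Omega$, the point $z=(x-u)/\theta$ has $\|z_{[K]}\|>2w_K$, so the gate of the next stage vanishes. Hence
\begin{equation}\label{eq:V}
V(x)=q(x-u)+W(x),\qquad W(x):=\theta^2\big(A-P^{(t+1)}(z)\big)\qquad(x\in\Omega),
\end{equation}
with $W:=0$ if $t=J-1$. By Lemma \ref{lem:size}, $0\le W\le\theta^2A$, $\|\nabla_jW\|\le\theta\Gamma_j$ and $\|\nabla_KW\|\le1/4$. The function $q(x)-q(x-u)$ is affine with gradient $u/r$, of norm at most $16$. Therefore $\|\nabla_j(U-V)\|\le2\Gamma_j$ on $\Omega$ for all $j$. On the part of $\Omega$ in the support of $a$,
\[
U-V\ge(1-\theta^2)A-D_K-2r\ge Bs^{9(K+1)} .
\]

We claim that $\|\nabla F^{(t)}\|\ge1/2$ wherever $a<1$. For any direction $\xi$,
\begin{equation}\label{eq:dF}
\partial_\xi F^{(t)}=(1-a)\partial_\xi U+a\,\partial_\xi V-(U-V)\partial_\xi a .
\end{equation}
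If $a\le\eta_{K+1}$, take $(j,\xi)$ from Lemma \ref{lem:slope}. Then \eqref{eq:dF} is at least $\partial_\xi U-2\Gamma_j\eta_{K+1}$, which is at least $1/2$ by \eqref{eq:loss}. Otherwise take $\xi=\xi_u$, for which $\partial_\xi U\ge-32$ and $\partial_\xi V\ge3/4$. If $a<1-\eta_{K+1}$, then $-(U-V)\partial_\xi a\ge Bs^{9(K+1)}\sqrt{\eta_{K+1}}/r\ge33$, so \eqref{eq:dF} is at least $1$. If $a\ge1-\eta_{K+1}$, then \eqref{eq:dF} is at least $\frac34(1-\eta)-32\eta\ge\frac12$. This proves the claim.

Next, let $a(x)<1$ and $\|x_{[j]}\|\ge2w_j$. By Lemma \ref{lem:size}(iii), $\|\nabla_jF^{(t)}-x_{[j]}/r_j\|\le w_j/r_j$. For $j<K$ this uses $\|z_{[j]}\|\ge2w_j$, and for $j=K$ it uses that $a$ vanishes near $x$. Thus $\|x_{[j]}\|\le2r_j\|\nabla_jF^{(t)}\|$. Summing over all blocks and using the claim, we obtain on $\{a<1\}$
\[
F^{(t)}\le A+q\le A+\sum_{j=0}^K\frac{2w_j^2}{r_j}+2r\|\nabla F^{(t)}\|^2\le C\varphi^K\|\nabla F^{(t)}\|^2 .
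\]
Where $a=1$, we have $F^{(t)}(x)=\theta^2F^{(t+1)}(z)$ and $\nabla F^{(t)}(x)=\theta\nabla F^{(t+1)}(z)$. The inequality is then inherited from $F^{(t+1)}$ with the same constant. It holds for $F^{(J)}=q$, so (ii) follows.

(iii) Consider a counter of level $k$. For $k\le1$, the values, gradients and Hessians of $P_i$ are bounded by $C\sqrt n$, by \eqref{eq:good}. For $k\ge2$, $P_i-P$ is a convex combination of $P_i'-P'$ and $P_i''-P''$. Hence $|P_i|\le C\sqrt n\,s^{10k}$, and the same holds for the function $S_i$ obtained from $S$ by replacing $P''$ with $P_i''$. By \eqref{eq:basic},
\[
\|\nabla P_i-(1-a')\nabla P_i'-a'\nabla P_i''\|\le\|\nabla(a''p_u)\|+|S_i-P_i'|\,\|\nabla a'\|\le C\sqrt n\,s^{4k}.
\]
Summing over levels gives $\|\nabla P_i\|,\|\nabla S_i\|\le C\sqrt n\,s^{4k}$. Consequently,
\begin{align*}
\|\nabla^2P_i-(1-a')\nabla^2P_i'-a'\nabla^2P_i''\|
&\le\|\nabla^2(a''p_u)\|+2\|\nabla a'\|\,\|\nabla(S_i-P_i')\|+|S_i-P_i'|\,\|\nabla^2a'\|\\
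&\le C\sqrt n\,s^{-2k}.
\end{align*}
These errors are summable, so $\|\nabla^2P_i\|\le C\sqrt n$ at every level.

Let $F_i^{(t)},U_i,V_i$ be the component versions of $F^{(t)},U,V$. On $\Omega$, formula \eqref{eq:V} shows that $U_i$ and $V_i$ have Hessians bounded by $C\sqrt n$. On the part of $\Omega$ in the support of $a$, we also have $|U_i-V_i|\le C\sqrt n\,s^{10K}$ and $\|\nabla(U_i-V_i)\|\le C\sqrt n\,s^{4K}$. The product rule gives $\|\nabla^2F_i^{(t)}\|\le C\sqrt n$ on $\Omega$. On the open set $\{\|x_{[K]}-u\|<r\}$, the Hessian of $F_i^{(t)}$ at $x$ equals that of $F_i^{(t+1)}$ at $z$. The two sets cover $\R^d$, and backward induction concludes the proof.
\end{proof}

\begin{lemma}[Instance II]\label{lem:II}
Let $\kappa\ge4$. In Instance II, each $f_i$ has a $(\kappa/2)$-Lipschitz gradient and $f$ is $(1/2)$-strongly convex. Moreover, $f(0)-\min f\le217$, and $f(x)-\min f\ge\theta^{2(J-1)}/4$ if $x$ has depth less than $J$.
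\end{lemma}
\begin{proof}
The Hessian of term $t\ge1$ in \eqref{eq:II} vanishes outside the shell $1\le\theta\|z^{(t)}\|\le2$. If $\theta\|z^{(t+1)}\|\le2$, then $\|z^{(t)}\|\le18<1/\theta$. Hence the supports of these terms are nested and the shells are disjoint. On its shell, term $t$ has a Hessian of norm at most $14\theta\|u^{(t),i}\|\le224\theta\sqrt n\le\kappa/4$. For the average, the bound is $224\theta\le1/4$. This proves the first two claims, and shows that $\nabla f$ is $(3/2)$-Lipschitz.

Let $x^*$ be the point with $z^{(J)}=0$. Its local coordinates have norm at most $17$, so all cutoffs equal $1$ near it. Thus $\nabla f(x^*)=x^*-\sum_t\theta^tu^{(t)}=0$, and $f(0)-f(x^*)\le\frac34\cdot17^2\le217$. If $x$ has depth $t<J$, then $\|z^{(t)}-u^{(t)}\|\ge2$ at $x$, whereas this distance is at most $17\theta\le1$ at $x^*$. Hence $\|x-x^*\|\ge\theta^{J-1}$, and strong convexity gives the last claim.
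\end{proof}

\begin{lemma}[One key]\label{lem:key}
Let $u$ be the mean of $n$ independent centered Gaussian shares with covariance $(64n/d_0)I$, without the conditioning \eqref{eq:good}. Let $y$ be computed from at most $nd_0/4$ adaptively chosen measurements of the form $\scal{u^i}{v}$. Then $\mathbb P(\|y-u\|<2)\le e^{-d_0/7}$.
\end{lemma}
\begin{proof}
By induction on the measurements, the shares remain independent and Gaussian given the transcript. Their covariances are $(64n/d_0)(I-\Pi_i)$, where $\Pi_i$ projects onto the span of the vectors used on share $i$. Hence $u$ has conditional covariance $(64/d_0)(I-\bar\Pi)$, where $\bar\Pi=\frac1n\sum_i\Pi_i$ has trace at most $d_0/4$. At least $d_0/2$ eigenvalues of this covariance are therefore at least $32/d_0$.

A real Gaussian variable $Z$ with variance $\lambda$ and any mean satisfies $\E e^{-tZ^2}\le(1+2t\lambda)^{-1/2}$ for $t>0$. With $t=3d_0/64$, Markov's inequality gives
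\[
\mathbb P(\|y-u\|<2)\le e^{4t}\,4^{-d_0/4}\le e^{-d_0/7}.\qedhere
\]
\end{proof}

We now choose the block sizes. In Instance I we will have $\varphi^K\le\kappa$. Let
\[
\Lambda:=\log(100nd\kappa^2),\qquad d_k:=\Big\lceil\frac{\Lambda}{k\log s}\Big\rceil\ \ (1\le k<K),\qquad d_K:=\lceil\Lambda\rceil,
\]
and give the remaining coordinates to block $0$. Since $K\le C\log\kappa\le Cd$,
\[
\sum_{k=1}^Kd_k\le K+C\Lambda\log(eK)\le C\log(n\kappa)\log\log(4\kappa)+C\log^2d .
\]
If the constant in \eqref{eq:dim} is large enough, both instances therefore satisfy $d_0\ge d/2\ge7\Lambda$.

Let $M_0$ be the number of keys of level $0$ in one stage, and set
\[
Q:=M_0\lfloor nd_0/4\rfloor .
\]
In Instance II, $M_0=1$. In Instance I, the Fibonacci recursion gives $\varphi^{K-3}\le M_0\le\varphi^K$, and a stage has at most $2\varphi^K$ keys. In both cases $Q\le nd\kappa$, and a stage has at most $2\kappa$ keys. The \emph{oracle of a stage} answers $(i,z)$ with $P_i(z)$ in Instance I, and with $\scal{u^i}{z}$ in Instance II.

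\begin{lemma}[One stage]\label{lem:stage}
Let a deterministic algorithm query the oracle of a random stage. With probability at least $24/25$, the gate of the last key vanishes at each of its first $Q$ query points.
\end{lemma}
\begin{proof}
We first omit the conditioning \eqref{eq:good}. The formulas still define an oracle. Divide the $Q$ queries into phases of length $\lfloor nd_0/4\rfloor$, one for each key of level $0$, in the order of the list. Consider a modified run in which, during the phase of a key $v$, the answers are computed with the gates of $v$ and of all later keys replaced by zero.

Such an answer is determined by the query, the keys before $v$ with their shares, and one linear measurement of $v^i$. This is clear for Instance II and for a counter of level $0$. For higher levels it follows from \eqref{eq:counter} by induction. If $v$ belongs to $P'$, then $a'$ is replaced by zero and only $P_i'$ remains. If $v$ belongs to $P''$, then $a''$ is replaced by zero, so $p_u$ disappears, while $a'$ and $P_i'$ involve only earlier keys.

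Fix a query in the phase of $v$ in the modified run, and condition on the earlier keys and their shares. By Lemma \ref{lem:key}, the true gate of $v$ is positive at this query with probability at most $e^{-d_0/7}\le e^{-\Lambda}$. Every later key is independent of the query. If it has level $0$, the same bound applies. If it has level $k\ge1$, comparing volumes bounds the probability by $(2r_k/w_k)^{d_k}\le e^{-\Lambda}$.

By a union bound, all replaced gates are truly zero at all $Q$ queries, except with probability $2\kappa Qe^{-\Lambda}\le1/50$. On this event, the modified run coincides with the real one, and the gate of the last key vanishes throughout.

Finally, each of the $(n+1)M_0$ norm bounds in \eqref{eq:good} fails with probability at most $e^{-d_0/2}$. They all hold with probability at least $1/2$, so conditioning on them at most doubles the failure probability.
\end{proof}

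\begin{lemma}[All stages]\label{lem:all}
In either instance, an algorithm with budget $N\le JQ/2$ returns a point of depth less than $J$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Fix the seed, and extend the run by querying the output forever. Let $\sigma_t$ be the index of the first query of depth at least $t$, so that $\sigma_0=1$. Call stage $t$ \emph{short} if $\sigma_t<\infty$ and $\sigma_{t+1}<\sigma_t+Q$.

Condition on the stages $0,\dots,t-1$. They determine whether a point has depth at least $t$, and they determine every $f_i$ at points of smaller depth. For Instance II, this uses the nested supports from Lemma \ref{lem:II}. They therefore determine the run up to the choice of query $\sigma_t$, while stage $t$ keeps its original law.

At a point of depth at most $t$, the value of $f_i$ can be computed from one call to the oracle of stage $t$ at $z^{(t)}$. Answer all queries from $\sigma_t$ onwards by this rule. This defines a deterministic algorithm for stage $t$, which agrees with the real run up to the choice of query $\sigma_{t+1}$. At that query, $a^{(t)}(z^{(t)})>0$. By Lemma \ref{lem:stage}, stage $t$ is short with probability at most $1/25$.

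If the output has depth $J$, then $\sigma_J\le N+1$. At most $N/Q\le J/2$ stages are then not short. By Markov's inequality, this has probability at most $2/25$.
\end{proof}

\begin{lemma}[Rate of Algorithm \ref{algo}]\label{lem:algo}
Under Assumption \ref{ass:smooth}, Algorithm \ref{algo} uses at most $34ndT$ evaluations, and
\[
\E\|\mathcal G_\gamma(\hat x)\|^2\le\frac{16L(F(x_0^0)-\min F)}{Tm}+32L^2d^2\beta^2 .
\]
\end{lemma}
\begin{proof}
Since $b\le2dm/\ell$ and $m\le2\sqrt n$, an epoch costs at most $n(d+1)+2mb(\ell+1)\le34nd$.

Let $f_\beta(x)$ be the average of $f$ over the ball of radius $\beta$ around $x$. By \cite[Lemmas 4 and 7, Proposition 1]{rando}, for uniform $i$ and $G$,
\begin{gather*}
\E\hat g_i(x,G,\beta)=\nabla f_\beta(x),\qquad\|g(x,\beta)-\nabla f_\beta(x)\|\le Ld\beta,\qquad\|\nabla f_\beta(x)-\nabla f(x)\|\le Ld\beta/2,\\
\E\|\hat g_i(x,G,\beta)-\hat g_i(y,G,\beta)\|^2\le\frac{3dL^2}\ell\|x-y\|^2+\frac{3L^2d^2\beta^2}{2\ell}.
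\end{gather*}
Fix an epoch and drop its index. The sequence $v_k-\nabla f_\beta(x_k)$ is a martingale. Its increments are orthogonal and $\ell b\ge dm$, so for $k<m$
\begin{equation}\label{eq:var}
\E\|v_k-\nabla f(x_k)\|^2\le\frac{6L^2}m\sum_{j=0}^{m-1}\E\|x_{j+1}-x_j\|^2+8L^2d^2\beta^2 .
\end{equation}
The proof of \cite[Lemma 9]{rando} contains a descent inequality valid for any direction $v_k$. For $\gamma=1/(4L)$, it reads
\[
F(x_{k+1})\le F(x_k)-\frac{\|\mathcal G_\gamma(x_k)\|^2}{16L}-\frac{3L}2\|x_{k+1}-x_k\|^2+\frac{\|v_k-\nabla f(x_k)\|^2}{4L}.
\]
Take expectations, sum over $k$ and insert \eqref{eq:var}. The squared displacements cancel. Summing over the epochs gives the claim.
\end{proof}

\section{Proofs of the Main Results}

\subsection*{Proof of Theorem \ref{thm:nc}}
We apply Theorem \ref{thm:pl}, which is proved below. Let $\varepsilon'=10^{-6}\Delta$ and $\mu=\varepsilon/(2\varepsilon')$, so that $\kappa=2\cdot10^{-6}\nu$. If $C$ is large enough, then $\kappa\ge4$ and \eqref{eq:dim} holds. On every problem with $h=0$ satisfying both assumptions, the algorithm achieves
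\[
\E[F(\hat x)-\min F]\le\frac{\E\|\nabla f(\hat x)\|^2}{2\mu}\le\varepsilon' .
\]
Theorem \ref{thm:pl} gives $N\ge c\,d(n+\sqrt n\,\kappa)$, which is the claim. \qed

\subsection*{Proof of Corollary \ref{cor:nc}}
With the stated parameters, both terms in Lemma \ref{lem:algo} are at most $\varepsilon/2$. The cost is at most $34nd(1+32\nu/\sqrt n)$. Optimality follows from Theorem \ref{thm:nc}. \qed

\subsection*{Proof of Theorem \ref{thm:pl}}
By Lemma \ref{lem:I}, Instance I has a smoothness constant $L_0$ and a PL constant $\mu_0$ with $L_0/\mu_0\le C_2\sqrt n\,\varphi^K$, for an absolute $C_2\ge1$.

If $\kappa\ge C_2\sqrt n\,\varphi^2$, use Instance I with the largest $K$ such that $C_2\sqrt n\,\varphi^K\le\kappa$, and let $\Delta_0=A$. Then $K\ge2$, $\varphi^K\le\kappa$ and $M_0\ge c\kappa/\sqrt n$. Otherwise, use Instance II with $L_0=\kappa/2$, $\mu_0=1/2$ and $\Delta_0=217$. In both cases,
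\[
L_0/\mu_0\le\kappa,\qquad Q\ge c\,d(n+\sqrt n\,\kappa),\qquad\log(1/\theta)\le C\log(2+\sqrt n/\kappa).
\]

Replace $f_i(x)$ by $(\Delta/\Delta_0)f_i(\lambda x)$, where $\lambda^2=L\Delta_0/(L_0\Delta)$. This rescaling does not depend on the keys, so Lemma \ref{lem:all} still applies. Every realization now satisfies Assumptions \ref{ass:smooth} and \ref{ass:pl}. By Lemmas \ref{lem:I} and \ref{lem:II}, a point of depth less than $J$ has gap at least $\theta^{2(J-1)}\Delta/868$.

Let $J$ be the largest integer with $10^{-3}\theta^{2(J-1)}\Delta>\varepsilon$. Since $\varepsilon\le10^{-6}\Delta$,
\[
J\ge\max\Big\{1,\frac{\log(\Delta/\varepsilon)}{4\log(1/\theta)}\Big\}.
\]
Suppose that $N\le JQ/2$. By Lemma \ref{lem:all}, the gap of the output, averaged over the instance and the seed, is at least
\[
\frac9{10}\cdot\frac{\theta^{2(J-1)}\Delta}{868}>\varepsilon .
\]
Some fixed instance then has expected gap larger than $\varepsilon$, which contradicts the hypothesis. Hence $N>JQ/2\ge c\,\mathcal N$. \qed

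\subsection*{Proof of Corollary \ref{cor:pl}}
By Assumption \ref{ass:pl} and Lemma \ref{lem:algo}, one run started at $x$ satisfies
\[
\E[F(\hat x)-\min F]\le\frac{8\kappa}{Tm}\big(F(x)-\min F\big)+\frac\varepsilon4\le\frac{F(x)-\min F}{2+\sqrt n/\kappa}+\frac\varepsilon4 .
\]
After the stated number of runs, the initial gap contributes at most $\varepsilon/2$. The contraction factor is at most $1/2$, so the additive errors also sum to at most $\varepsilon/2$. Each run costs $\mathcal O(d(n+\sqrt n\,\kappa))$ evaluations, for a total of $\mathcal O(\mathcal N)$. Optimality follows from Theorem \ref{thm:pl}. \qed

\end{document}
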